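# A short proof of the lower bound for the score statistic in multi-label feature ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Teisseyre's finite-sample lower bound for the score statistic of a relevant feature in the Ising model. The argument works directly with residuals. First, the statistic is at least four times the squared length of the residual vector projected onto the column space of the design. Second, an inequality for the logistic function shows that this projection is long unless the noise is large. We obtain the theorem with its printed constants, as a consequence of a sharper bound. The proof also covers the existence of the estimator and extends to feature-dependent interactions between labels.

## 1. Introduction

In multi-label classification, a vector of binary labels $\mathbf y=(y_1,\ldots,y_K)^T$ is predicted from features $x_1,\ldots,x_p$. Text and genomic data often have thousands of features, so it is useful to rank them cheaply before training a classifier.

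Teisseyre [1] proposed a ranking based on the Ising model. Each label $y_k$ is regressed on the other labels, and Rao's score statistic [2], denoted $u_k(x_j)$, measures the benefit of adding $x_j$ to that regression. The main theorem of [1] justifies the method: if $x_j$ affects $y_k$, then $u_k(x_j)$ exceeds an explicit multiple of the sample size, except with exponentially small probability.

We give a simpler proof of that theorem, based on three observations.

- The square root of the statistic is at least twice the component of the residual vector along any direction in the column space of the design.
- Along the difference between the true and fitted log-odds, the systematic part of the residual has a component of order at least $\sqrt n$, whatever the fitted coefficients are.
- The noise is small along all these directions at once, since they lie in a space of dimension $K$.

Section 2 compares this argument with earlier work. Section 3 gives the model and the results, and Section 4 concludes. All proofs are in the Appendix.

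## 2. Related work

The only earlier proof of the theorem that we know is the one in [1]. It passes through the log-likelihood and uses four lemmas. The Hessian on a small ball around the true parameter is compared with the Hessian at the centre. A Taylor expansion then gives a likelihood gap on the boundary of the ball, and concavity carries the gap to the restricted estimator. A second Taylor expansion converts the gap into a bound on the numerator of the statistic. The denominator is handled separately by an eigenvalue and trace estimate.

Our proof has one lemma. It needs no likelihood gap, localization, Taylor expansion or trace estimate, and it treats the numerator and denominator together. From [1] we keep the use of the likelihood equations, the Schur complement and Hoeffding's inequality. We also keep the observation that the restricted estimator misses the true parameter by at least the size of the omitted coefficient.

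The other ingredients also have precedents. The scalar inequality (A.2) below is part of Lemma 9 of Faury et al. [3], who also sum it over observations in their study of logistic bandits. They derive it from self-concordance, following Bach [4]; we verify it directly from the odds ratio. Bounding the logistic information matrix by a quarter of the Gram matrix is classical, see Böhning and Lindsay [5].

Two more recent papers treat neighbouring problems. Liu and Harchaoui [6, Proposition 10] bound the power of the score test under generalized self-concordance, for a null hypothesis with no fitted nuisance parameters. Chardon, Pathak and Zhivotovskiy [7, Proposition 2.2] bound the logistic likelihood ratio at the zero parameter from below by the squared length of a projection. That inequality is an analogue of (A.4) below.

## 3. Lower bounds for the score statistic

Let $\mathbf X$ ($n\times p$) and $\mathbf Y$ ($n\times K$) hold $n$ independent observations of the features and labels. Subscripts select columns, the superscript $(i)$ selects a row, and $\mathbf Y_{-k}$ is $\mathbf Y$ without column $k$. We fix $j$ and $k$ and put $\mathbf Z=(\mathbf Y_{-k},\mathbf X_j)$, an $n\times K$ matrix. The Euclidean norm is written $\|\cdot\|$.

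### 3.1. The Ising model and the score statistic

The model of [1] is

$$
P(\mathbf y\mid x_j)\propto\exp\Big[\sum_k a_kx_jy_k+\sum_{k<l}\beta_{k,l}y_ky_l\Big],\qquad \beta_{k,l}=\beta_{l,k}.
$$

Let $\boldsymbol\theta_k=((\beta_{k,l})_{l\ne k},a_k)^T$ and $\sigma(\eta)=1/(1+e^{-\eta})$. For $\mathbf w\in\mathbb R^K$, let $\mathbf p(\mathbf w)$ be the vector with entries $p^{(i)}(\mathbf w)=\sigma(\mathbf w^T\mathbf Z^{(i)})$.

Dividing the model probability at $y_k=1$ by that at $y_k=0$ gives the conditional log-odds $\sum_{l\ne k}\beta_{k,l}y_l+a_kx_j$. So, given $\mathbf Z$, the entries of $\mathbf Y_k$ are independent Bernoulli variables with mean vector $\mathbf p(\boldsymbol\theta_k)$.

Let $\hat{\boldsymbol\theta}_k$ maximize the corresponding logistic log-likelihood over vectors with last coordinate zero. Let $\mathbf W$ be diagonal with entries $p^{(i)}(\hat{\boldsymbol\theta}_k)(1-p^{(i)}(\hat{\boldsymbol\theta}_k))$. The score statistic is $u_k(x_j)=s^2/V$, where

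$$
\begin{aligned}
s&=\mathbf X_j^T\big(\mathbf Y_k-\mathbf p(\hat{\boldsymbol\theta}_k)\big),\\
V&=\mathbf X_j^T\mathbf W\mathbf X_j-\mathbf X_j^T\mathbf W\mathbf Y_{-k}\big(\mathbf Y_{-k}^T\mathbf W\mathbf Y_{-k}\big)^{-1}\mathbf Y_{-k}^T\mathbf W\mathbf X_j .
\end{aligned}
$$

The number $V$ is a Schur complement in $\mathbf Z^T\mathbf W\mathbf Z$, so it is positive when $\mathbf Z$ has full column rank. Any event involving $u_k(x_j)$ is understood to include the existence of $\hat{\boldsymbol\theta}_k$.

### 3.2. The statistic for a relevant feature

As in [1], assume $0<|a_k|\le G$ and $L:=\max_{i,j}|\mathbf X_j^{(i)}|>1$, and set

$$
H=\max(1,G),\qquad \Lambda_{\min}=\lambda_{\min}(\mathbf Z^T\mathbf Z/n),\qquad v=\min_i p^{(i)}(\boldsymbol\theta_k)\big(1-p^{(i)}(\boldsymbol\theta_k)\big).
$$

**Theorem 1** (Teisseyre [1, Theorem 1]). *With $C=\left(\dfrac{\Lambda_{\min}v}{2e^3L(K+L)^{3/2}}\right)^2$, we have*

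$$
P\left[u_k(x_j)\ge\frac{Cna_k^2}{H^4}\,\Big|\,\mathbf Z\right]\ge 1-K\exp\left[-\frac{Cn(K+L^2)a_k^2}{2H^2}\right].
$$

If $\Lambda_{\min}=0$, the right-hand side is $1-K\le0$ and there is nothing to prove. We therefore assume $\Lambda_{\min}>0$ from now on.

The calculations in [1] lead to a smaller constant than the printed one, with $(K+L^2)^{3/2}$ in place of $(K+L)^{3/2}$. We prove the printed version, which implies the other. Our argument naturally gives the following bound.

**Theorem 2.** *Let $R=\sqrt{K+L^2}$ and*

$$
m=\frac{v\,|a_k|\sqrt{n\Lambda_{\min}}}{1+R|a_k|}.
$$

*Then*

$$
P\big[u_k(x_j)\ge m^2\mid\mathbf Z\big]\ge1-2K\exp\left[-\frac{m^2}{2K}\right].
$$

Theorem 2 is proved in A.2. For $K\ge2$, Theorem 1 follows by comparing constants. This is done in A.3, which also treats the single-label case.

The threshold $m^2$ does not involve the auxiliary bound $G$, and it is linear rather than quadratic in $\Lambda_{\min}$. For a weak effect, $|a_k|\le1/R$, it is at least $n\Lambda_{\min}v^2a_k^2/4$. For $K\ge2$, inequality (A.5) shows that it exceeds the threshold of Theorem 1 by a factor of at least $e^6K(K+L^2)H^2$. The exponent in the probability bound improves by a factor of at least $e^6$.

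### 3.3. Feature-dependent interactions

Section 3.3 of [1] replaces $\beta_{k,l}$ by $\beta_{k,l}+b_{k,l}x_j$. It defines a multivariate statistic $U_k(x_j)=\mathbf S^T\mathbf V^{-1}\mathbf S$, without giving a lower bound for it. Here $\mathbf S$ and $\mathbf V$ are defined like $s$ and $V$, with $\mathbf X_j$ replaced by the matrix $\mathbf M$ whose rows are the observations of $(x_j\mathbf y_{-k},x_j)$.

Theorem 2 holds for $U_k(x_j)$ after the following substitutions:

- take $\mathbf Z=(\mathbf Y_{-k},\mathbf M)$, and compute $v$ and $\Lambda_{\min}$ in the enlarged model;
- replace $|a_k|$ by $(a_k^2+\sum_{l\ne k}b_{k,l}^2)^{1/2}$, and $R$ by $\sqrt{K(1+L^2)}$;
- replace $K$ in the probability bound by $2K-1$.

Indeed, A.1 and A.2 use $R$ only as a bound on the row norms of $\mathbf Z$, and $K$ only as its number of columns. They use $|a_k|$ only as the distance from $\boldsymbol\theta_k$ to the restricted parameter space. The block inversion in (A.4) is equally valid for the matrix $\mathbf V$.

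## 4. Conclusions and future work

The lower bound for the score statistic follows from a projection inequality, one inequality for the logistic function and Hoeffding's inequality. The position of the restricted estimator never has to be controlled, because the key estimate holds at every point of the smaller model.

Both theorems depend on the smallest conditional variance $v$, which a single extreme observation can make tiny. It would be useful to have an equally short argument involving an average variance instead.

## Appendix A

All probabilities are conditional on $\mathbf Z$. We abbreviate $\boldsymbol\theta=\boldsymbol\theta_k$, $\hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}_k$, $a=a_k$, $\Lambda=\Lambda_{\min}$ and $u=u_k(x_j)$. The noise vector is $\boldsymbol\varepsilon=\mathbf Y_k-\mathbf p(\boldsymbol\theta)$.

### A.1. Auxiliary facts

The entries of $\boldsymbol\varepsilon$ are independent and centred, and each lies in an interval of length one. Hoeffding's inequality [8, Theorem 2] therefore gives, for every fixed unit vector $\mathbf q$ and every $\delta>0$,

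$$
P[\mathbf q^T\boldsymbol\varepsilon>\delta]\le e^{-2\delta^2}.\tag{A.1}
$$

**Lemma 1.** *Let $\mathbf w\in\mathbb R^K$ satisfy $\rho:=\|\boldsymbol\theta-\mathbf w\|\ge|a|$, and put $\mathbf t=\mathbf Z(\boldsymbol\theta-\mathbf w)$. Then*

$$
\mathbf t^T\big(\mathbf p(\boldsymbol\theta)-\mathbf p(\mathbf w)\big)\ge m\|\mathbf t\|.
$$

*Proof.* For real $\eta$ and $t$, the numbers $\pi=\sigma(\eta)$ and $\pi'=\sigma(\eta-t)$ satisfy $\pi'(1-\pi)=e^{-t}\pi(1-\pi')$. If $t\ge0$, then $\pi'\le\pi$ and $e^{-t}\le1/(1+t)$, so

$$
\pi-\pi'=\pi(1-\pi')(1-e^{-t})\ge\pi(1-\pi)\frac t{1+t}.
$$

Changing the signs of $\eta$ and $t$ replaces $\pi,\pi'$ by $1-\pi,1-\pi'$. Hence, for every real $t$,

$$
t(\pi-\pi')\ge\pi(1-\pi)\frac{t^2}{1+|t|}.\tag{A.2}
$$

The rows of $\mathbf Z$ have norm at most $R$, so $|t_i|\le R\rho$. Also $\|\mathbf t\|\ge\rho\sqrt{n\Lambda}$. Applying (A.2) with $\eta=\boldsymbol\theta^T\mathbf Z^{(i)}$ and $t=t_i$, and summing over $i$, we get

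$$
\mathbf t^T\big(\mathbf p(\boldsymbol\theta)-\mathbf p(\mathbf w)\big)\ge\frac{v\|\mathbf t\|^2}{1+R\rho}\ge\frac{v\rho\sqrt{n\Lambda}}{1+R\rho}\,\|\mathbf t\|\ge m\|\mathbf t\|.
$$

The last step holds because $\rho/(1+R\rho)$ increases with $\rho$. $\square$

### A.2. Proof of Theorem 2

Let $\boldsymbol\Pi=\mathbf Z(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T$ be the orthogonal projection onto the column space of $\mathbf Z$, and let $\mathbf q_1,\ldots,\mathbf q_K$ be an orthonormal basis of that space. Apply (A.1) to the $2K$ vectors $\pm\mathbf q_l$ with $\delta=m/(2\sqrt K)$. With probability at least $1-2Ke^{-m^2/(2K)}$,

$$
\|\boldsymbol\Pi\boldsymbol\varepsilon\|^2=\sum_{l=1}^K(\mathbf q_l^T\boldsymbol\varepsilon)^2\le m^2/4.
$$

We work on this event. For all $\mathbf w$ and $\mathbf t$ as in Lemma 1 we have $\boldsymbol\Pi\mathbf t=\mathbf t\ne\mathbf 0$, and so

$$
\mathbf t^T\big(\mathbf Y_k-\mathbf p(\mathbf w)\big)=\mathbf t^T\big(\mathbf p(\boldsymbol\theta)-\mathbf p(\mathbf w)\big)+\mathbf t^T\boldsymbol\Pi\boldsymbol\varepsilon\ge\frac m2\|\mathbf t\|.\tag{A.3}
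$$

*The estimator exists.* The log-likelihood $\ell\le0$ has gradient $\mathbf Z^T(\mathbf Y_k-\mathbf p(\mathbf w))$. By (A.3), its slope along any ray from $\boldsymbol\theta$, at distance $\rho\ge|a|$, is at most $-m\|\mathbf t\|/(2\rho)\le-m\sqrt{n\Lambda}/2$. Hence $\ell(\mathbf w)\to-\infty$ as $\|\mathbf w\|\to\infty$, and $\ell$ attains its maximum on the subspace $w_K=0$.

*The statistic is large.* Put $\mathbf r=\mathbf Y_k-\mathbf p(\hat{\boldsymbol\theta})$. The likelihood equations give $\mathbf Z^T\mathbf r=(0,\ldots,0,s)^T$. By block inversion, $1/V$ is the last diagonal entry of $(\mathbf Z^T\mathbf W\mathbf Z)^{-1}$. The diagonal entries of $\mathbf W$ lie in $(0,1/4]$, so $\mathbf 0\prec\mathbf Z^T\mathbf W\mathbf Z\preceq\mathbf Z^T\mathbf Z/4$. Therefore

$$
u=\mathbf r^T\mathbf Z(\mathbf Z^T\mathbf W\mathbf Z)^{-1}\mathbf Z^T\mathbf r\ge4\,\mathbf r^T\mathbf Z(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T\mathbf r=4\|\boldsymbol\Pi\mathbf r\|^2.\tag{A.4}
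$$

The last coordinate of $\boldsymbol\theta-\hat{\boldsymbol\theta}$ equals $a$, so (A.3) applies to $\mathbf w=\hat{\boldsymbol\theta}$. With the Cauchy–Schwarz inequality it gives $\|\boldsymbol\Pi\mathbf r\|\ge\mathbf t^T\mathbf r/\|\mathbf t\|\ge m/2$. Thus $u\ge m^2$. $\square$

### A.3. Proof of Theorem 1

Put $\tau=CnR^2a^2/(2H^2)$. We must show that $u\ge Cna^2/H^4$ fails with probability at most $Ke^{-\tau}$.

*Case $K\ge2$.* The matrix $\mathbf Z$ has a binary column, so $\Lambda\le1$. From $R^2\le L(K+L)$ we get $KR^4\le L^2(K+L)^3$. These two facts give $C\le\Lambda v^2/(4e^6KR^4)$. Since also $1+R|a|\le2RH$,

$$
m^2\ge\frac{n\Lambda v^2a^2}{4R^2H^2}\ge e^6KR^2\,\frac{Cna^2}{H^2}=2e^6K\tau.\tag{A.5}
$$

In particular, $m^2\ge Cna^2/H^4$ and $m^2/(2K)\ge2\tau$. By Theorem 2, the failure probability is at most $2Ke^{-2\tau}$. If $e^{-\tau}\le1/2$, this is at most $Ke^{-\tau}$. Otherwise $Ke^{-\tau}>1$ and the claim is trivial.

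*Case $K=1$.* Nothing is fitted, so $\hat{\boldsymbol\theta}=0$ and $V=\|\mathbf X_j\|^2/4=n\Lambda/4$. With the fixed unit vector $\mathbf q=a\mathbf X_j/\|a\mathbf X_j\|$, we have

$$
u=4\big[\mathbf q^T(\mathbf Y_k-\mathbf p(0))\big]^2.
$$

The function $\sigma'=\sigma(1-\sigma)$ is even and decreasing on $[0,\infty)$, so $\eta(\sigma(\eta)-\sigma(0))\ge\sigma'(\eta)\eta^2$. Summing over $\eta=a\mathbf X_j^{(i)}$ gives

$$
\mathbf q^T\big(\mathbf p(\boldsymbol\theta)-\mathbf p(0)\big)\ge\mu:=v|a|\sqrt{n\Lambda}.
$$

By (A.1), applied to $-\mathbf q$ with $\delta=\mu/2$, we have $u\ge\mu^2$ with probability at least $1-e^{-\mu^2/2}$. Finally, $\Lambda\le L^2$ and $R^2\le(1+L)^3$ imply $CR^2\le\Lambda v^2$. Hence $\mu^2\ge CnR^2a^2\ge\max(Cna^2/H^4,\,2\tau)$, as required. $\square$
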